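\documentclass[11pt,final]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}

\def\bE{{\mathbb{E}}}
\def\bR{{\mathbb{R}}}
\def\bZ{{\mathbb{Z}}}
\def\bT{{\mathbb{T}}}
\def\cD{{\mathcal{D}}}
\def\cE{{\mathcal{E}}}
\def\cF{{\mathcal{F}}}
\def\cG{{\mathcal{G}}}
\def\cK{{\mathcal{K}}}
\def\cN{{\mathcal{N}}}
\def\cO{{\mathcal{O}}}
\def\cS{{\mathcal{S}}}
\def\cT{{\mathcal{T}}}
\def\ii{{\mathrm{i}}}
\def\eps{\varepsilon}
\def\tX{{\tilde X}}

\title{Estimation Beyond the Accuracy of the Data: Diffusions on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary diffusion $X_t$ on the torus $\bT^r$, with smooth drift and constant invertible noise matrix. It is seen only through a process $Y_t$ which stays within a known distance $\rho$ of $X_t$ in $L^p$ norm, $2\le p<\infty$. We ask which smooth functions of the parameters can be estimated with a mean absolute error of smaller order than $\rho$. Near each point of an open dense set of parameter values, they are exactly the smooth functions of the first three cumulants per unit time of the winding of $X_t$. For $p=4$ the minimax error is of order $\rho^4\log(1/\rho)$, $\rho^{5/2}\log^{1/2}(1/\rho)$ or $\rho\log^{-1/2}(1/\rho)$, according to whether one, two or three cumulants are needed. The lower bounds come from couplings of nearby diffusions which are sharp uniformly in time. A sub-sampling step of order $1/\log(1/\rho)$ achieves these three rates, and no regular sampling with a step of larger order can gain a power of $\rho$.
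\end{abstract}

\section{Introduction}

The data to which a stochastic differential equation (SDE) is fitted are seldom generated by that equation. They may come from the slow variables of a multiscale system, from a numerical scheme, or from a sensor which distorts its input. Estimators designed for exact data can then fail, and sub-sampling is a well studied remedy \cite{PS07,ABT}. Azencott, Ren and Timofeyev \cite{ART} treat such situations under a single hypothesis, called \emph{indirect observability}: the observed process $Y_t$ and the stationary model $X_t$ satisfy $\|Y_t-X_t\|_4\le\rho$ at all times. They show that suitably sub-sampled empirical covariances have errors of order $\rho$, and that this order cannot in general be improved within that class of estimators.

Here we ask whether some other estimator can be \emph{more accurate than the data}, and for which parameters. A negative answer would be the expected one. For a strongly contracting SDE in $\bR^r$, the solutions with parameters $\theta$ and $\theta'$ driven by the same noise stay within $C|\theta-\theta'|$ of each other, so that no parameter can be estimated better than $\rho$. For independent data the analogous model is Wasserstein contamination \cite{ZJS,LL,CD}. There, Chao and Dobriban \cite{CD} find errors linear in the size of the perturbation for location and regression, and larger errors for density estimation.

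We answer the question for diffusions with additive noise on a torus, such as models of phases, angles and particles in periodic media. We allow any exponent $2\le p<\infty$ in place of $4$. Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants per unit time of the total displacement of $X_t$ around the torus; $\kappa_1$ is the rotation vector and $\kappa_2$ is twice the effective diffusivity. We construct estimators of these quantities with mean absolute errors of order
\[
\rho^p\log(1/\rho),\qquad \rho^{(p+1)/2}\sqrt{\log(1/\rho)},\qquad \frac{\rho}{\sqrt{\log(1/\rho)}} .
\]
Near every parameter value where a constant rank condition holds, we prove that these orders are optimal, logarithms included, and that a smooth function of the parameters which does not factor through $\kappa_1,\kappa_2,\kappa_3$ cannot be estimated better than $\rho$. The lower bounds hold even if the whole infinite trajectory of $Y_t$ is available. To our knowledge neither the faster rates nor this classification were known, even for Brownian motion with drift on the circle.

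The following heuristic explains why the list stops at three. An error of size $\rho$ in $L^p$ can hide a full turn around the torus only about $\delta=\rho^p\log(1/\rho)$ times per unit time. The displacement over a window of length $\ell$ is therefore known up to $\rho+\ell\delta$. Its typical fluctuation is $\sqrt\ell$, and $\kappa_k$ affects its normalized law at order $\ell^{1-k/2}$. So one expects to learn $\kappa_k$ up to $(\rho+\ell\delta)\ell^{(k-3)/2}$. Long windows help when $k\le2$ and hurt when $k\ge4$. When $k=3$, a whole range of scales is equally informative, and averaging over them gains a logarithmic factor.

Most of the work goes into showing that there are no other ways to beat $\rho$. By the usual two-point argument of robust statistics \cite{DL}, this amounts to bounding the $L^p$ version of Ornstein's distance \cite{GNS,RS} between two diffusions. Couplings of non-contracting diffusions with different drifts were built by Eberle and Zimmer \cite{EZ}. They give total variation bounds linear in the perturbation, and hence $L^p$ bounds of the order of its $p$-th root. We need $L^p$ bounds which are linear in the perturbation whenever three cumulants are preserved. We obtain them by expanding the score of the diffusion in powers of an operator which inserts one extra turn in the trajectory. Several ideas come from elsewhere. The dyadic organization and the special role of third moments are familiar from strong approximation \cite{KMT,Za,Da}. Conditioning on nested boxes, with a critical third order in dimension one, comes from the study of conservative particle systems \cite{SX,GJ}. The passage from a gradient inequality to a coupling by the Hopf--Lax formula follows \cite{BGL,Ku}.

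Section \ref{sec:setup} describes the model. The estimators are constructed in section \ref{sec:est} and the couplings in section \ref{sec:coup}. Section \ref{sec:main} contains the classification and the result on sub-sampling, and section \ref{sec:appl} gives applications. The inequality behind the couplings is proved in appendix \ref{app}.

\section{Indirect Observability on a Torus}\label{sec:setup}

\subsection{Model and Hypotheses}

\paragraph{Notations.} Let $d$ be the flat distance on $\bT^r=\bR^r/\bZ^r$, and let $[x]\in[-\frac12,\frac12)^r$ be the representative of $x\in\bT^r$. The standard basis of $\bR^r$ is $e_1,\dots,e_r$. The $L^w$ norm of a random vector is $\|\cdot\|_w$, and $w^*=w/(w-1)$. We fix $2\le p<\infty$ and set $q=p^*$.

\paragraph{The unobservable diffusion.} Let $\Theta$ be an open subset of a Euclidean space. For $\theta\in\Theta$, let $P_\theta$ be the law on $C(\bR,\bT^r)$ of the stationary solution of
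\begin{equation}\label{SDE}
dX_t=b(X_t,\theta)\,dt+\sigma(\theta)\,dW_t ,
\end{equation}
where\\
-- the drift $b$ is $C^\infty$ on $\bT^r\times\Theta$,\\
-- the $r\times r$ matrix $\sigma(\theta)$ is invertible and $C^\infty$ in $\theta$.\\
We write $\tX_t\in\bR^r$ for a continuous lift of $X_t$. The parameter will range over a compact set $\cK\subset\Theta$. Positive constants $C,c$ may change from line to line. They may depend on the model, on $\cK$ and on the Lebesgue exponents in use, but not on $\theta$, $\rho$, the sub-sampling step or the observed process.

\begin{mydef}
A $\bT^r$-valued process $Y_t$ is \emph{$\rho$-admissible for $\theta$} if it is defined jointly with a process $X$ of law $P_\theta$ and
\begin{equation}\label{adm}
\|d(X_t,Y_t)\|_p\le\rho\quad\text{for all } t .
\end{equation}
For $U\subset\Theta$ and $\Phi:U\to\bR$, the \emph{minimax error} is
\[
R_\rho(\Phi,U)=\inf_{\hat\Phi}\ \sup_{\theta\in U}\ \sup_{Y}\ \bE\,|\hat\Phi(Y)-\Phi(\theta)| ,
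\]
where $Y$ ranges over the $\rho$-admissible processes for $\theta$ and $\hat\Phi$ over measurable functions of the trajectory of $Y$, which may depend on $\rho$.
\end{mydef}

After embedding $\bT^r$ in $\bR^{2r}$, condition \eqref{adm} with $p=4$ is the hypothesis of \cite{ART}, up to constants. We always take $\rho$ small, and we set $\lambda=\log(1/\rho)$ and
\begin{equation}\label{speeds}
\delta_1=\rho^p\lambda,\qquad \delta_2=\sqrt{\rho\,\delta_1},\qquad \delta_3=\rho/\sqrt\lambda,\qquad \delta_4=\rho .
\end{equation}
Thus $\delta_1\le\delta_2\le\delta_3\le\delta_4$.

\subsection{Winding Cumulants}

We recall some standard consequences of ellipticity and compactness (see \cite{PS08,HH}). The transition density $\bar p(t,x,y)$ of $X_t$ and the stationary density $\pi$ are positive and smooth, also in $\theta$, and
\begin{equation}\label{mix}
|\bar p(t,x,y)-\pi(y)|\le Ce^{-ct}\quad\text{for } t\ge1 .
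\end{equation}
The time reversed process is again a diffusion with smooth drift and additive noise. On $C(\bT^r)$, the operator
\[
Q_\zeta\phi(x)=\bE\big[e^{\ii\zeta\cdot(\tX_1-\tX_0)}\phi(X_1)\,\big|\,X_0=x\big],\qquad\zeta\in\bR^r,
\]
is smooth in $(\zeta,\theta)$. For small $\zeta$, perturbation theory gives a simple leading eigenvalue $e^{\Lambda(\zeta)}$, with $\Lambda(0)=0$, and a rank one projection $\Pi_\zeta$ such that
\begin{equation}\label{nagaev}
Q_\zeta^n=e^{n\Lambda(\zeta)}\Pi_\zeta+O(e^{-cn}),\qquad
\bE\, e^{\ii\zeta\cdot(\tX_n-\tX_0)}=A(\zeta)e^{n\Lambda(\zeta)}+O(e^{-cn}).
\end{equation}
Here $A(\zeta)=\int\Pi_\zeta1\,d\pi=1+O(|\zeta|^2)$, because differentiating $\Pi_\zeta^2=\Pi_\zeta$ gives $\Pi_0\Pi_0'\Pi_0=0$.

\begin{mydef}
The \emph{winding cumulants} $\kappa_k(\theta)$, $k=1,2,3$, are the real symmetric $k$-tensors defined by
\[
\Lambda(\zeta)=\ii\,\kappa_1[\zeta]-\tfrac12\kappa_2[\zeta]-\tfrac{\ii}{6}\kappa_3[\zeta]+O(|\zeta|^4),\qquad \kappa_k[\zeta]=\kappa_k(\zeta,\dots,\zeta).
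\]
\end{mydef}

They are smooth in $\theta$, and $\kappa_k$ is the limit of the $k$-th cumulant of $\tX_n-\tX_0$ divided by $n$. Since $\tX_t-\kappa_1t$ is a martingale plus a bounded corrector, we also have
\begin{equation}\label{clt}
\|\tX_n-\tX_0-n\kappa_1\|_2\le C\sqrt n .
\end{equation}

\section{Estimators Based on Unwrapped Data}\label{sec:est}

We lift the sub-sampled data to $\bR^r$ by the classical rule of phase unwrapping \cite{It}: set $\hat Y_0=0$ and
\[
\hat Y_{(n+1)\Delta}=\hat Y_{n\Delta}+[\,Y_{(n+1)\Delta}-Y_{n\Delta}\,].
\]

\begin{mypro}\label{prop:est}
Let $\Delta=1/\lceil C_1\lambda\rceil$ with $C_1$ a large enough constant, and let $T=\lceil\delta_1^{-2}\rceil$. There are estimators $\hat\kappa_1,\hat\kappa_2,\hat\kappa_3$, depending only on the observations $Y_{n\Delta}$ with $0\le n\Delta\le2T$, such that
\[
\bE|\hat\kappa_k-\kappa_k(\theta)|\le C\delta_k,\qquad k=1,2,3,
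\]
for every $\theta\in\cK$ and every process $Y$ which is $\rho$-admissible for $\theta$.
\end{mypro}

\begin{proof}
Let $\xi_t=[Y_t-X_t]$, so that $\|\xi_t\|_p\le\rho$. Over one sub-sampling step, the increments of $\hat Y$ and of $\tX+\xi$ differ by an integer vector. This vector is zero unless the increment of $\tX$, or one of the two values of $\xi$, has norm at least $1/6$. By Markov's inequality and the Gaussian tails of the increment, its expected norm is at most $C(\rho^p+e^{-c/\Delta})\le C\rho^p$. Hence, for integers $a\ge0$ and $\ell\ge1$,
\begin{equation}\label{unwrap}
\hat Y_{a+\ell}-\hat Y_a=\tX_{a+\ell}-\tX_a+\xi_{a+\ell}-\xi_a+z_{a,\ell},\qquad \bE|z_{a,\ell}|\le C\ell\delta_1 .
\end{equation}
Set $\hat\kappa_1=\hat Y_T/T$. By \eqref{clt} and \eqref{unwrap}, its error is at most $C(T^{-1/2}+\rho/T+\delta_1)\le C\delta_1$.

Next fix $u\in\bR^r$. For $1\le\ell\le T$ define
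\begin{align*}
\hat\phi_\ell&=\frac1T\sum_{a=0}^{T-1}\exp\Big(\ii\,\ell^{-1/2}u\cdot(\hat Y_{a+\ell}-\hat Y_a-\ell\hat\kappa_1)\Big),\\
Z_{a,\ell}&=\exp\Big(\ii\,\ell^{-1/2}u\cdot(\tX_{a+\ell}-\tX_a-\ell\kappa_1)\Big),\qquad \phi_\ell=\bE Z_{0,\ell}.
\end{align*}
In $\hat\phi_\ell$, deleting $z_{a,\ell}$ and replacing $\hat\kappa_1$ by $\kappa_1$ costs $C\sqrt\ell\,\delta_1$ in $L^1$. Expanding to first order in $\xi$ costs $C\rho^2/\ell$. By \eqref{mix}, the average of the $Z_{a,\ell}$ is within $C\sqrt{\ell/T}\le C\sqrt\ell\,\delta_1$ of $\phi_\ell$ in $L^2$. Reindexing the first order term leaves $2\ell$ boundary terms, of total size $C\sqrt\ell\,\rho/T$. Therefore, with $V_{a,\ell}=Z_{a-\ell,\ell}-Z_{a,\ell}$,
\begin{equation}\label{lin}
\Big\|\sqrt\ell\,(\hat\phi_\ell-\phi_\ell)-\frac{\ii}{T}\sum_{a=0}^{T-1}(u\cdot\xi_a)V_{a,\ell}\Big\|_1\le C\big(\ell\delta_1+\rho^2\big).
\end{equation}

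By \eqref{nagaev}, $\phi_\ell=\psi(\ell^{-1/2})+O(e^{-c\ell})$, where
\[
\psi(h)=A(hu)\exp\big(h^{-2}(\Lambda(hu)-\ii h\kappa_1[u])\big)
\]
is smooth near $h=0$, with $\psi(0)=e^{-\kappa_2[u]/2}$ and $\psi'(0)=-\frac{\ii}{6}\kappa_3[u]\,\psi(0)$. Solving a Vandermonde system gives numerical constants $\alpha_j,\beta_j$ for which
\[
\sum_{j=0}^5\alpha_j\phi_{4^j\ell}=\psi(0)+O(\ell^{-3}),\qquad
\sum_{j=0}^5\beta_j\sqrt{4^j\ell}\;\phi_{4^j\ell}=\psi'(0)+O(\ell^{-5/2}).
\]
In the first formula, replace $\phi$ by $\hat\phi$ and take $\ell=\lceil\rho/\delta_1\rceil$. By \eqref{lin}, this estimates $\psi(0)$ with error at most $C(\rho/\sqrt\ell+\sqrt\ell\,\delta_1+\ell^{-3})\le C\delta_2$.

In the second formula, replace $\phi$ by $\hat\phi$ and average over the powers of two $\ell\in[\rho^{-1/2},\rho^{-3/4}]$. Their number $J$ is of order $\lambda$. The bias and the right side of \eqref{lin} are $O(\rho^{5/4}\lambda)$. For the linear term we use
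\begin{equation}\label{orth}
\big|\bE\, V_{0,\ell}\overline{V_{0,\ell'}}\big|\le C\big(\sqrt{\ell/\ell'}+e^{-c\ell}\big)\quad\text{for }\ell\le\ell' .
\end{equation}
This is trivial if $\ell'<4\ell$. Otherwise, delete from $V_{0,\ell'}$ the centered increments over $[-2\ell,0]$ and $[0,2\ell]$, which changes it by $C\sqrt{\ell/\ell'}$ in $L^2$. What remains is bounded and depends on the path outside $(-2\ell,2\ell)$. Since $V_{0,\ell}$ is centered and depends on the path in $[-\ell,\ell]$, \eqref{mix} gives \eqref{orth}. It follows that $\|J^{-1}\sum_\ell V_{a,4^j\ell}\|_2\le C/\sqrt J$. By the Cauchy--Schwarz inequality, we have estimated $\psi'(0)$ with error at most $C\rho/\sqrt J\le C\delta_3$.

Finally, $\psi(0)$ is bounded below on $\cK$. So $\kappa_2[u]$ is a Lipschitz function of $\psi(0)$, and $\kappa_3[u]$ is a Lipschitz function of $(\psi(0),\psi'(0))$. We apply Lipschitz extensions of these functions to our estimators, for finitely many vectors $u$, and recover the tensors by polarization.
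\end{proof}

\section{Couplings of Unobservable Diffusions}\label{sec:coup}

\subsection{Sensitivity of the Law to the Parameter}

A \emph{test function} is a variable $F=f(\tX_{t_1},\dots,\tX_{t_n})$, where $f$ is $C^1$, is bounded together with its gradient, and does not change when one vector of $\bZ^r$ is added to all its arguments. It is thus a function of the path of $X$. Let $\partial_tF$ be the gradient of $f$ in the argument $\tX_t$, with $\partial_tF=0$ if $t$ is not among the $t_j$. For $I\subset\bR$ set
\[
\cD_w(F,I)=\sum_{t\in I}\|\partial_tF\|_w,\qquad \cD_w(F)=\cD_w(F,\bR).
\]
For $a\in\bZ$, $1\le i\le r$ and $0<\Delta\le1$, define
\[
h^\Delta_{a,i}(t)=\min\{1,\max\{0,(t-a)/\Delta\}\}\,e_i,\qquad
\nabla^\Delta_{a,i}F=F(X+h^\Delta_{a,i})-F(X).
\]
Adding $h^\Delta_{a,i}$ inserts one extra turn in direction $i$ during $(a,a+\Delta)$. On the torus it leaves the rest of the path unchanged. The total sensitivity of $F$ to such turns is the finite sum
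\[
\cS_\Delta(F)=\sum_{a,i}\sup|\nabla^\Delta_{a,i}F| .
\]

\begin{mypro}\label{prop:key}
Let $\theta_s$ be a $C^1$ curve in $\cK$, and denote derivatives in $s$ by a dot. Set $\eps_k=|\dot\kappa_1|+\dots+|\dot\kappa_k|$. For every test function $F$, every $L\ge1$ and every $0<\Delta\le1$,
\begin{equation}\label{key}
\begin{split}
\Big|\frac{d}{ds}\bE_{\theta_s}F\Big|\le{}& C\Big(|\dot\theta|+\eps_2\sqrt L+\eps_3\sqrt{\log 2L}\Big)\cD_q(F)\\
&+C\Big(\eps_1+\frac{\eps_2}{\sqrt L}+\frac{\eps_3}{L}\Big)\Big(e^{C/\Delta}\cD_q(F)+\cS_\Delta(F)\Big),
\end{split}
\end{equation}
where the norms are taken under $P_{\theta_s}$ and $C$ does not depend on $F$, $L$, $\Delta$ or the curve.
\end{mypro}

\begin{proof}
See appendix \ref{app}.
\end{proof}

The first line of \eqref{key} corresponds to small displacements of the path, organized on time scales up to $L$. The second corresponds to rare extra turns, which absorb what is left.

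\subsection{Couplings Uniform in Time}

\begin{mytho}\label{th:coup}
Let $\theta_s$, $0\le s\le1$, be a $C^1$ curve in $\cK$ along which
\[
|\dot\theta|\le\rho,\qquad|\dot\kappa_1|\le\delta_1,\qquad|\dot\kappa_2|\le\delta_2,\qquad|\dot\kappa_3|\le\delta_3 .
\]
Then there is a coupling $(X,X')$ of $P_{\theta_0}$ and $P_{\theta_1}$ such that $\|d(X_t,X'_t)\|_p\le C\rho$ for all $t\in\bR$.
\end{mytho}

\begin{proof}
In \eqref{key} take $L=\rho/\delta_1$ and $\Delta=C_2/\lambda$, with $C_2$ so large that $e^{C/\Delta}\le\rho^{-1/2}$. Since $\delta_2\sqrt L=\rho$, $\delta_2/\sqrt L=\delta_1$ and $\log 2L\le C\lambda$, we get
\[
\Big|\frac{d}{ds}\bE_{\theta_s}F\Big|\le C\rho\,\cD_q(F)+C\delta_1\cS_\Delta(F).
\]
Let $M,T$ be positive integers and $\cT=M^{-1}\bZ\cap[-T,T]$. The law $\mu_s$ of $(X_t)_{t\in\cT}$ under $P_{\theta_s}$ has a smooth positive density on $(\bT^r)^{\cT}$, which is $C^1$ in $s$. An extra turn during $(a,a+\Delta)$ moves at most $M\Delta$ of these coordinates, and moves none unless $-T\le a<T$. As $\delta_1\Delta=C_2\rho^p$, every smooth $F$ on $(\bT^r)^{\cT}$ satisfies
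\begin{equation}\label{grid}
\Big|\frac{d}{ds}\int F\,d\mu_s\Big|\le C\rho\sum_{t\in\cT}\|\partial_tF\|_{L^q(\mu_s)}+C\rho^p\,|\cT|\,\max_{t}\|\partial_tF\|_\infty .
\end{equation}
By mollification, \eqref{grid} holds for Lipschitz $F$ as well.

Given a continuous $F$ on $(\bT^r)^{\cT}$, set
\[
F_s(x)=\min_y\Big\{F(y)+\frac{1}{p(1+s)^{p-1}}\sum_{t\in\cT}d(x_t,y_t)^p\Big\},\qquad0\le s\le1 .
\]
This function is Lipschitz in $(s,x)$, with $|\partial_tF_s|\le C$. At a point of differentiability, let $y$ be a minimizer and $v_t=d(x_t,y_t)/(1+s)$. Then $\partial_sF_s=-\frac1q\sum_tv_t^p$ and $|\partial_tF_s|\le v_t^{p-1}$. Hence $\partial_sF_s\le-\frac1q\sum_t|\partial_tF_s|^q$ almost everywhere. Together with \eqref{grid} and Young's inequality, this gives $\frac{d}{ds}\int F_s\,d\mu_s\le C\rho^p|\cT|$ for almost every $s$. Since $F_0\le F$,
\[
\int F_1\,d\mu_1-\int F\,d\mu_0\le C\rho^p|\cT| .
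\]
By Kantorovich duality, $\mu_0$ and $\mu_1$ have a coupling with $\sum_{t\in\cT}\bE\, d(X_t,X'_t)^p\le C\rho^p|\cT|$.

Extend it to a coupling of $P_{\theta_0}$ and $P_{\theta_1}$ by means of conditional laws, and shift both paths by one independent uniform element of $\cT$. The marginals are unchanged by stationarity, and now
\[
\bE\, d(X_t,X'_t)^p\le C\rho^p+C|t|/T\quad\text{for all } t\in M^{-1}\bZ .
\]
Couplings with fixed marginals form a weakly compact set. A limit point as $M=T=2^n\to\infty$ satisfies the required bound at all dyadic times, and so at all times by continuity.
\end{proof}

\section{Best Achievable Accuracy under Indirect Observability}\label{sec:main}

\begin{mydef}
A point $\theta^\circ\in\Theta$ is \emph{regular} if each of the maps $\kappa_1$, $(\kappa_1,\kappa_2)$ and $(\kappa_1,\kappa_2,\kappa_3)$ has constant rank near $\theta^\circ$. Let $\Phi$ be a smooth real function which is not constant on any neighborhood of $\theta^\circ$. Its \emph{order} at $\theta^\circ$ is the least $k\in\{1,2,3\}$ such that $\Phi$ is a smooth function of $(\kappa_1,\dots,\kappa_k)$ near $\theta^\circ$. If there is no such $k$, the order is $4$.
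\end{mydef}

The rank of a smooth map is lower semicontinuous, so the regular points form an open dense subset of $\Theta$. We can now state our main result.

\begin{mytho}\label{th:main}
Let $\theta^\circ$ be a regular point for the model \eqref{SDE}, let $\Phi$ have order $k$ at $\theta^\circ$, and let $U$ be a small enough closed ball centered at $\theta^\circ$. There are constants $c,C>0$, depending also on $\Phi$ and $U$, such that the following holds for all small $\rho$.\\
(I) If $k\le3$, then $c\,\delta_k\le R_\rho(\Phi,U)\le C\delta_k$. The upper bound is achieved with the sub-sampling scheme of proposition \ref{prop:est}.\\
(II) If $k=4$, then $R_\rho(\Phi,U)\ge c\rho$. If moreover no nonzero directional derivative at $\theta^\circ$ annihilates both $b(\cdot,\theta)$ and $\sigma\sigma^*(\theta)$, then $R_\rho(\Phi,U)\le C\rho$.
\end{mytho}

\begin{proof}
We begin with the lower bounds. The map $\Psi=(\kappa_1,\dots,\kappa_{k-1})$, taken to be constant if $k=1$, has constant rank near $\theta^\circ$. If $d\Phi$ vanished on $\ker d\Psi$ throughout the interior of $U$, the rank theorem would make $\Phi$ a smooth function of $\Psi$ near $\theta^\circ$. This contradicts the definition of $k$. So there is a smooth curve $\gamma$ in the interior of $U$, contained in one level set of $\Psi$, with $(\Phi\circ\gamma)'(0)\ne0$.

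Let $C_0\ge1$ be the constant of theorem \ref{th:coup} for $\cK=U$, and let $\delta'_j$ be the speeds \eqref{speeds} for $\rho'=\rho/C_0$. They are of the same order as the $\delta_j$. Put $\theta_s=\gamma(c\,\delta'_ks)$. Then $\dot\kappa_j=0$ for $j<k$. If $c$ is small, also $|\dot\kappa_j|\le\delta'_k\le\delta'_j$ for $k\le j\le3$, and $|\dot\theta|\le\rho'$. Theorem \ref{th:coup} gives a coupling $(X,X')$ within distance $\rho$, so the process $Y=X'$ is $\rho$-admissible for both $\theta_0$ and $\theta_1$. Hence
\[
2R_\rho(\Phi,U)\ge|\Phi(\theta_1)-\Phi(\theta_0)|\ge c\,\delta_k .
\]

For the upper bound in (I), write $\Phi=G(\kappa_1,\dots,\kappa_k)$ on $U$ with $G$ globally Lipschitz, and use $G(\hat\kappa_1,\dots,\hat\kappa_k)$.

For the upper bound in (II) we use moment estimators, as in \cite{ART}. Consider the moments $\bE_\theta[g(X_0)g'(X_u)]$, with $g,g'$ smooth and $u\ge0$. Suppose a directional derivative at $\theta^\circ$ annihilates all of them. Taking $u=0$ shows that it annihilates $\pi$. Differentiating at $u=0$ then shows that it annihilates the generator, so the direction is zero. Finitely many of these moments therefore form local coordinates near $\theta^\circ$, and on $U$ the function $\Phi$ is a Lipschitz function of them. By \eqref{adm} and \eqref{mix}, the average of $g(Y_a)g'(Y_{a+u})$ over $a=1,\dots,\lceil\rho^{-2}\rceil$ estimates the corresponding moment with error at most $C\rho$.
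\end{proof}

The time step in proposition \ref{prop:est} tends to zero only logarithmically. The next result shows that it cannot be taken of larger order.

\begin{mytho}\label{th:step}
Let $U\subset\Theta$ be a closed ball and let $\Phi$ be smooth and not constant on $U$. There are constants $c,C>0$ such that, for all small $\rho$ and all $0<\Delta\le1$, every estimator based on $(Y_{n\Delta})_{n\in\bZ}$ has worst case error at least $c\rho\,e^{-C/\Delta}$ on $U$. In particular, with a fixed step no such $\Phi$ can be estimated better than $\rho$, and an error $O(\rho^{1+\eta})$ with $\eta>0$ requires $\Delta=O(1/\lambda)$.
\end{mytho}

\begin{proof}
After rescaling time by a factor in $[1,2]$, which we add to the parameters, we may assume that $M=1/\Delta$ is an integer. A smooth function $F$ of the torus coordinates $X_t$, $t\in\cT\subset M^{-1}\bZ$, does not see a turn made during $(a,a+\Delta)$. Thus $\cS_\Delta(F)=0$. Since $\eps_k\le C|\dot\theta|$, inequality \eqref{key} with $L=1$ gives
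\[
\Big|\frac{d}{ds}\bE_{\theta_s}F\Big|\le Ce^{C/\Delta}|\dot\theta|\,\cD_q(F).
\]
Run the proof of theorem \ref{th:coup} from \eqref{grid} on, with $M$ fixed and $T\to\infty$. For $\theta,\theta'\in U$ it yields a coupling with $\|d(X_t,X'_t)\|_p\le Ce^{C/\Delta}|\theta-\theta'|$ for all $t\in\Delta\bZ$. Choose $\theta,\theta'$ on a segment along which $\Phi$ has nonzero derivative, with $|\theta-\theta'|=c\rho\,e^{-C/\Delta}$. The process equal to $X'_t$ on $\Delta\bZ$ and to $X_t$ elsewhere is $\rho$-admissible for $\theta$. It gives the same observations as $X'$, which is $\rho$-admissible for $\theta'$, and we conclude as before.
\end{proof}

\section{Applications to Diffusions on the Circle}\label{sec:appl}

\paragraph{State dependent noise.} For $r=1$, propositions and theorems \ref{prop:est}, \ref{th:coup}, \ref{th:main} and \ref{th:step} on estimation and coupling hold for any smooth positive coefficient $\sigma(x,\theta)$. Indeed, the circle diffeomorphism
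\[
\varphi_\theta(x)=\int_0^x\frac{dy}{\sigma(y,\theta)}\Big/\int_0^1\frac{dy}{\sigma(y,\theta)}
\]
turns $X_t$ into a diffusion of the form \eqref{SDE}. It conjugates the operators $Q_\zeta$, and so preserves the winding cumulants. A coupling of $\varphi_\theta(X)$ and $\varphi_{\theta'}(X')$ gives one of $X$ and $X'$, at the price of a constant factor and an additional $C|\theta-\theta'|$. The proofs of the upper bounds do not use that $\sigma$ is constant. The classification thus covers all smooth families of elliptic diffusions on the circle.

\paragraph{Noisy phase oscillators.} The equation
\[
dX_t=\big(v-\alpha\sin2\pi(X_t-\varphi)\big)\,dt+\sqrt{2D}\,dW_t
\]
is the standard model of phase locked loops and overdamped Josephson junctions \cite{Ri}. Take $\theta=(v,D,\alpha,\varphi)$ and put $\omega=2\pi D$. The function $\Lambda$ is even in $\alpha$ and does not depend on $\varphi$. Second order perturbation theory in $\alpha$ gives
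\[
\Lambda(-\ii z)=(Dz^2+vz)\Big(1-\frac{\alpha^2}{2\,((2Dz+v)^2+\omega^2)}\Big)+O(\alpha^4).
\]
Hence $\kappa_1=v+O(\alpha^2)$, $\kappa_2=2D+O(\alpha^2)$ and
\[
\kappa_3=\frac{24D^2v(\omega^2-v^2)}{(v^2+\omega^2)^3}\,\alpha^2+O(\alpha^4).
\]
If $v\notin\{0,\pm\omega\}$ and $\alpha\ne0$ is small enough, both $(\kappa_1,\kappa_2,\kappa_3,\varphi)$ and $(\kappa_1,\kappa_2,\alpha,\varphi)$ are local coordinates. All four speeds then occur in this one model. For $p=4$, the minimax errors are of order
\[
\begin{array}{ll}
\rho^4\log(1/\rho)&\text{for the mean frequency }\kappa_1,\\[2pt]
\rho^{5/2}\sqrt{\log(1/\rho)}&\text{for the phase diffusion coefficient }\kappa_2/2,\\[2pt]
\rho/\sqrt{\log(1/\rho)}&\text{for the coupling strength }\alpha,\\[2pt]
\rho&\text{for the phase offset }\varphi .
\end{array}
\]

\paragraph{The smallest possible $\rho$.} Applied to $Y=X'$, proposition \ref{prop:est} gives a converse to theorem \ref{th:coup}. If $P_\theta$ and $P_{\theta'}$ can be coupled within distance $\rho$ at all times, then $|\kappa_k(\theta)-\kappa_k(\theta')|\le C\delta_k$ for $k=1,2,3$. For two Brownian motions on the circle with the same variance and with drifts differing by $\eps$, the smallest such $\rho$ is therefore of order $(\eps/\log(1/\eps))^{1/p}$. If instead the drifts agree and the variances differ by $\eps$, it is of order $(\eps^2/\log(1/\eps))^{1/(p+1)}$. On any fixed time interval both distances are $O(\eps)$. So on a torus, finite time error estimates do not give the speed in \eqref{adm}.

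\paragraph{Mean square errors.} We have measured errors in $L^1$, whereas \cite{ART} uses $L^2$. The choice matters, because \eqref{adm} allows the whole record to be replaced with probability of order $\rho^p$. The gain over $\rho$ survives in $L^2$ when $p=4$. Projecting $\hat\kappa_k$ on a ball containing $\kappa_k(\cK)$ gives an $L^2$ error at most $C\sqrt{\delta_k}$. This is $C\rho^2\lambda^{1/2}$ for $\kappa_1$ and $C\rho^{5/4}\lambda^{1/4}$ for $\kappa_2$.

\section{Conclusions}

For an indirectly observed diffusion on a torus, the accuracy $\rho$ of the data is not always a barrier to estimation. At regular parameter values, the quantities which can be estimated with error $o(\rho)$ are the functions of three winding cumulants, and theorem \ref{th:main} gives the exact order of the minimax error for each of them. These gains are lost if the sub-sampling step is kept fixed, and a step of order $1/\log(1/\rho)$ is enough to obtain all of them.

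The estimators use the value of $\rho$, and we have not tried to minimize the number of observations. The classification does not address non-regular parameter values, exponents $p<2$, or state dependent noise in dimension $r\ge2$. In the last case, adding a deterministic turn to the path no longer gives an equivalent law, so the first step of the appendix would have to be replaced.

\appendix
\section{Proof of the sensitivity inequality}\label{app}

We prove proposition \ref{prop:key} at a fixed value of $s$, and write $\bE=\bE_{\theta_s}$. For $I\subset\bR$, let $\cF_I$ be generated by the torus-valued variables $X_t$, $t\in I$. When $I$ is an interval, the increments of $\tX$ and $W$ within $I$ are $\cF_I$-measurable. We drop the superscript $\Delta$ when $\Delta=1$. The translate of a variable $G$ by $a$ units of time is $G^{(a)}$, so that $G^{(a)}$ is $\cF_{I+a}$-measurable if $G$ is $\cF_I$-measurable. All Lebesgue exponents lie in $(1,\infty)$.

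\medskip\noindent\textbf{Step 1. Inserting and moving a turn.}
Let $h:\bR\to\bR^r$ be Lipschitz, equal to $0$ before a bounded interval $I$ and to a fixed integer vector after it. Since $b$ is periodic, Girsanov's theorem gives $\bE\, G(X+h)=\bE[R_hG]$, where
\[
R_h=\exp\Big(\int_Iv_t\cdot dW_t-\frac12\int_I|v_t|^2dt\Big),\qquad v_t=\sigma^{-1}\big(h'(t)+b(X_t-h(t))-b(X_t)\big).
\]
The variable $R_h$ is $\cF_I$-measurable and has conditional mean $1$ given the path before $I$. For every $w$,
\[
\|R_h\|_w\le\exp\Big(C\int_I(1+|h'|^2)\,dt\Big).
\]
By H\"older's inequality, for $w<w'$ the norm $\|G(X+h)\|_w$ is at most $\|G\|_{w'}$ times a factor of the same form.

Write $D_hF=\sum_th(t)\cdot\partial_tF$, and let $\chi_{a,i}=h_{a,i}-h_{a+1,i}$, a tent function supported in $[a,a+2]$. Then
\begin{equation}\label{ftc}
\nabla_{a,i}F-\nabla_{a+1,i}F=\int_0^1(D_{\chi_{a,i}}F)(X+h_{a+1,i}+u\chi_{a,i})\,du ,
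\end{equation}
and a similar formula interpolates between $h_{a,i}$ and $h^\Delta_{a,i}$. For $w<w'$ we obtain
\begin{align}
\|\partial_t\nabla_{a,i}F\|_w&\le C\|\partial_tF\|_{w'},\label{m1}\\
\|\nabla_{a,i}F-\nabla_{a+1,i}F\|_w&\le C\,\cD_{w'}(F,(a,a+2)),\label{m2}\\
\|\nabla_{a,i}F-\nabla^\Delta_{a,i}F\|_w&\le Ce^{C/\Delta}\,\cD_{w'}(F,(a,a+1)).\label{m3}
\end{align}
Set
\[
j_{a,i}=R_{h_{a,i}}-1,\qquad\tau_{a,i}=\int_0^1R_{h_{a+1,i}+u\chi_{a,i}}\,du .
\]
These variables have bounded moments of every order, and the $j_{a,i}$, $a\in\bZ$, are martingale differences. A shift by $h$ does not change the torus-valued path outside $I$. So, for $G$ in some $L^w$, Girsanov's formula and \eqref{ftc} give
\begin{align}
\bE[G\,j_{a,i}F]&=\bE[G\,\nabla_{a,i}F]&&\text{if $G$ is $\cF_{\bR\setminus(a,a+1)}$-measurable},\label{id1}\\
\bE[G\,(j_{a,i}-j_{a+1,i})F]&=\bE[G\,\tau_{a,i}D_{\chi_{a,i}}F]&&\text{if $G$ is $\cF_{\bR\setminus(a,a+2)}$-measurable}.\label{id2}
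\end{align}

\medskip\noindent\textbf{Step 2. A Poincar\'e inequality with turns.}
Let $I$ be a closed interval with integer endpoints whose length $\ell$ is a power of two. Let $F$ be a test function with all its times in $I$. We claim that for $w<w'$ there is an exponent $\gamma$ such that
\begin{equation}\label{poinc}
\|F-\bE[F\mid\cF_{\partial I}]\|_w\le C\ell^\gamma\cN(F),\qquad
\cN(F)=\cD_{w'}(F,\operatorname{int}I)+\sum_{[a,a+1]\subset I}\sum_i\|\nabla_{a,i}F\|_{w'} .
\end{equation}
Fix $w<w_1<w_2<w_3<w'$. Let $\cG=\cF_{I\cap\bZ}$ and $\bar F=\bE[F\mid\cG]$.

\emph{(a) Resampling the bridges.} Given $\cG$, the pieces of path between consecutive integers are independent. Thus
\[
\|F-\bar F\|_{w_1}\le\sum_{[a,a+1]\subset I}\|F-\bE[F\mid\cO_a]\|_{w_1},\qquad\cO_a=\cF_{\bR\setminus(a,a+1)} .
\]
Consider the term $a=0$. It is at most $2\|F-F^0\|_{w_1}$ for any $\cO_0$-measurable $F^0$. Let $P^0$ be the law obtained by switching off the drift on $[0,1]$. Its density and the inverse of that density have moments of every order. So we may pass to $P^0$ and back, each time with an arbitrarily small increase of the exponent.

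Under $P^0$ we have $\tX_t=\tX_0+t([X_1-X_0]+\nu)+\sigma B_t$ on $[0,1]$. Given $\cO_0$, the process $B$ is a standard Brownian bridge, and $\nu\in\bZ^r$ is independent of $B$, with weights proportional to $\exp(-\frac12|\sigma^{-1}([X_1-X_0]+k)|^2)$. Write $F=F(\nu,B)$, so that $\nabla_{0,i}F=F(\nu+e_i,B)-F(\nu,B)$. Let $F^0$ be the conditional mean of $F(0,B)$ given $\cO_0$. The norms in the rest of (a) are taken under $P^0$ until the last display.

The Maurey--Pisier inequality \cite{Pi} states that $\|g(B)-\bE g(B)\|_{w_2}\le\frac\pi2\|Dg(B)B'\|_{w_2}$ for a centered Gaussian vector $B$ and an independent copy $B'$. The conditional probability of $\nu=0$ is bounded below. Hence
\[
\|F(0,B)-F^0\|_{w_2}\le C\sum_{0<t<1}\|\partial_tF\|_{w_2}.
\]
Next join $0$ to $\nu$ by a self-avoiding lattice path within bounded distance of the segment. If it uses the edge from $k$ to $k+e_i$, then $|\sigma^{-1}\nu|\ge|\sigma^{-1}k|-C$. For any $\eta>0$, this event has conditional probability at most $C_\eta\exp(-\frac{1-\eta}{2}|\sigma^{-1}k|^2)$. The event $\nu=k$ has conditional probability at least $c_\eta\exp(-\frac{1+\eta}{2}|\sigma^{-1}k|^2)$. Therefore
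\[
\|F(\nu,B)-F(0,B)\|_{w_2}\le C_\eta\sum_{k,i}\exp\Big(-\Big(\frac{1-\eta}{2w_2}-\frac{1+\eta}{2w_3}\Big)|\sigma^{-1}k|^2\Big)\|\nabla_{0,i}F\|_{w_3},
\]
and the series converges for small $\eta$. Returning to the original law and summing over $a$, we get
\begin{equation}\label{bridges}
\|F-\bar F\|_{w_1}\le C\,\cN(F).
\end{equation}

\emph{(b) Integer times.} Let $G$ be a function of $(X_a)_{a\in I\cap\bZ}$. Let $K(\ell)$ be the best constant, uniform in the values at $\partial I$, in the conditional inequality
\[
\|G-\bE[G\mid\cF_{\partial I}]\|_w\le K(\ell)\sum_{a\in\bZ\cap\operatorname{int}I}\|\partial_aG\|_w .
\]
Clearly $K(1)=0$. For $\ell\ge2$, let $m$ be the midpoint of $I$ and $G_m=\bE[G\mid\cF_{\partial I},X_m]$. The two halves are conditionally independent, so $\|G-G_m\|_w\le K(\ell/2)\sum_{a\ne m}\|\partial_aG\|_w$. The conditional density of $X_m$ is bounded above and below, by \eqref{mix} and positivity. So the Poincar\'e inequality on $\bT^r$ gives $\|G_m-\bE[G\mid\cF_{\partial I}]\|_w\le C\|\partial_mG_m\|_w$. Moreover
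\[
\partial_mG_m=\bE\big[\partial_mG+(G-G_m)\,\partial_m\log\big(\bar p(1,X_{m-1},X_m)\,\bar p(1,X_m,X_{m+1})\big)\,\big|\,\cF_{\partial I},X_m\big],
\]
and the logarithmic derivative is bounded. Thus $K(\ell)\le C(1+K(\ell/2))$, and $K(\ell)$ grows at most polynomially.

\emph{(c) Derivatives of $\bar F$.} Let $a$ be an integer inside $I$ and $\chi=\chi_{a-1,i}$. Differentiating Girsanov's formula for $h=u\chi$ at $u=0$ gives $\bE[D_\chi G]=\bE[\Xi G]$ for test functions $G$, where $\Xi$ has bounded moments of every order. Apply this to $G=\psi$ and to $G=F\psi$, with $\psi$ a smooth function of $(X_{a'})_{a'\in I\cap\bZ}$. We find that $\bar F$ has the weak derivative
\[
e_i\cdot\partial_a\bar F=\bE\big[D_\chi F-\Xi\,(F-\bar F)\,\big|\,\cG\big].
\]
By \eqref{bridges}, its $L^w$ norm is at most $C\,\cN(F)$. Applying (b) to $\bar F$, which is legitimate by density of smooth functions in $W^{1,w}$, proves \eqref{poinc}.

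\emph{(d) Dual form.} Let $g\in L^{w^*}(\cF_I)$ with $\bE[g\mid\cF_{\partial I}]=0$. Then $|\bE[gF]|\le C\ell^\gamma\|g\|_{w^*}\cN(F)$. The seminorm $\cN(F)$ is the norm of the family $(\partial_tF,\nabla_{a,i}F)$ in an $\ell^1$ sum of spaces $L^{w'}(\cF_I)$. By the Hahn--Banach theorem there are $\cF_I$-measurable variables $g_{a,i}$ with $\|g_{a,i}\|_{(w')^*}\le C\ell^\gamma\|g\|_{w^*}$ such that
\begin{equation}\label{dual}
\Big|\bE[gF]-\sum_{[a,a+1]\subset I}\sum_i\bE[g_{a,i}\nabla_{a,i}F]\Big|\le C\ell^\gamma\|g\|_{w^*}\,\cD_{w'}(F,I).
\end{equation}
This extends to a test function $F$ with arbitrary times. Indeed, $\bE[F\mid\cF_I]$ is a test function with times in $I$, because the forward and reversed diffusions have smooth flows. Conditioning on $\cF_I$ commutes with the $\nabla_{a,i}$ above, and with $\partial_t$ for $t\in\operatorname{int}I$, which are the only derivatives in $\cN$.

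\medskip\noindent\textbf{Step 3. Factoring out one turn.}
Let $I_n=[-2^n,2^n]$. We call $g$ \emph{localized in $L^w$ with size $M$} if $g=\sum_{n\ge0}g^n$, where $g^n$ is $\cF_{I_n}$-measurable and $\|g^n\|_w\le Me^{-c2^n}$. Put $\cE_w(F)=\sum_te^{-c|t|}\|\partial_tF\|_w$. The constant $c$ in these two definitions will be decreased a finite number of times.

Let $w<w'$, and let $g$ be centered and localized in $L^{w^*}$ with size $M$. We claim that there are $g_1,\dots,g_r$, localized in $L^{(w')^*}$ with size $CM$, such that for every test function $F$
\begin{equation}\label{div}
\Big|\bE[gF]-\sum_i\bE[g_i\nabla_{0,i}F]\Big|\le CM\,\cE_{w'}(F).
\end{equation}
We may assume that each $g^n$ is centered. For $m\ge n$ set $g^{n,m}=\bE[g^n\mid\cF_{\partial I_m}]$. If $m>n$, then by \eqref{mix} conditioning on $\cF_{\partial I_m}$ multiplies the law of the path in $I_n$ by a density $1+O(e^{-c2^m})$. So $\|g^{n,m}\|_\infty\le Ce^{-c2^m}\|g^n\|_1$. Define
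\[
u^m=g^m-g^{m,m}+\sum_{n<m}(g^{n,m-1}-g^{n,m}).
\]
Then $g=\sum_mu^m$, the variable $u^m$ is $\cF_{I_m}$-measurable, and $\|u^m\|_{w^*}\le CMe^{-c2^m}$. The Markov property gives $\bE[u^m\mid\cF_{\partial I_m}]=0$. Apply \eqref{dual} to $u^m$ on $I_m$, with an exponent strictly between $w$ and $w'$ in place of $w'$. Then use \eqref{m2} to replace each $\nabla_{a,i}$ by $\nabla_{0,i}$. All losses are powers of $2^m$, and they are absorbed by $e^{-c2^m}$. Summing over $m$ proves \eqref{div}.

\medskip\noindent\textbf{Step 4. Expansion of the score.}
On each interval $[a,a+1]$, write $\tX_t=\tX_a+(t-a)y+\sigma B_t$, with $y=\tX_{a+1}-\tX_a$. Given $X_a$, the pair $(y,B)$ has a density with respect to the product of Lebesgue measure and the law of the standard Brownian bridge. It equals the $N(0,\sigma\sigma^*)$ density at $y$ times
\[
\exp\Big(\int_a^{a+1}(\sigma\sigma^*)^{-1}b(X_t)\cdot d\tX_t-\frac12\int_a^{a+1}|\sigma^{-1}b(X_t)|^2dt\Big).
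\]
Let $f_a$ be the derivative in $s$ of the logarithm of this density, at fixed $(X_a,y,B)$. The derivatives of $b$ are bounded, so it is a sum of polynomials in $y$ and of ordinary and stochastic integrals with moments of every order. Thus $f_a=f_0^{(a)}$ is $\cF_{[a,a+1]}$-measurable, has conditional mean zero given the past, and satisfies $\|f_a\|_w\le C|\dot\theta|$ for every $w$.

Differentiate $\bE F$ in these coordinates, starting from time $-n$. The initial law contributes $\bE[F\,\dot\pi(X_{-n})/\pi(X_{-n})]$, which tends to $0$ as $n\to\infty$ by \eqref{mix}. Hence
\begin{equation}\label{score}
\frac{d}{ds}\bE F=\bE\sum_t(\dot\sigma B_t)\cdot\partial_tF+\sum_{a\in\bZ}\bE[f_aF].
\end{equation}
The first term is at most $C|\dot\theta|\,\cD_q(F)$ in absolute value.

Fix $1<q_0<q_1<\dots<q_4<q$. For a multi-index $\alpha\in\mathbb N^r$, write $\nabla_a^\alpha=\prod_i\nabla_{a,i}^{\alpha_i}$; these operators commute. Apply \eqref{div} to $f_0$ with the exponents $q_0<q_1$. Split each $g_i$ into its mean and a centered part, and apply \eqref{div} to the latter, with test function $\nabla_{0,i}F$ and exponents $q_1<q_2$. After four such rounds, and using \eqref{m1} on the error terms, we have
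\begin{equation}\label{exp}
\Big|\bE[f_0F]-\sum_{1\le|\alpha|\le3}c_\alpha\bE[\nabla_0^\alpha F]-\sum_{|\alpha|=4}\bE[g_\alpha\nabla_0^\alpha F]\Big|\le C|\dot\theta|\,\cE_q(F).
\end{equation}
Here the $c_\alpha$ are constants, and the $g_\alpha$ are localized in $L^{q_4^*}$ with size $C|\dot\theta|$. None of them depends on $F$.

To identify the $c_\alpha$, apply \eqref{exp} to the real and imaginary parts of $F=e^{\ii\zeta\cdot(\tX_n-\tX_{-n})}$, with $n=\lceil|\zeta|^{-1}\rceil$ and $\zeta\to0$. Then $\nabla_0^\alpha F=\prod_i(e^{\ii\zeta_i}-1)^{\alpha_i}F$ and $\cE_q(F)=O(e^{-cn})$. The bridge $B$ vanishes at integer times, so $\dot Q_\zeta\phi(x)=\bE[f_0\,e^{\ii\zeta\cdot(\tX_1-\tX_0)}\phi(X_1)\mid X_0=x]$. Since $\Pi_\zeta\dot Q_\zeta\Pi_\zeta=\dot\Lambda e^{\Lambda}\Pi_\zeta$, formula \eqref{nagaev} gives
\[
\bE[f_0F]=\int Q_\zeta^n\dot Q_\zeta Q_\zeta^{n-1}1\,d\pi=\dot\Lambda(\zeta)\,\bE F+O(e^{-cn}),\qquad|\bE F|\to1 .
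\]
Consequently
\[
\sum_{1\le|\alpha|\le3}c_\alpha\prod_i(e^{\ii\zeta_i}-1)^{\alpha_i}=\dot\Lambda(\zeta)+O(|\zeta|^4).
\]
Comparing Taylor coefficients gives a triangular system for the $c_\alpha$, and so
\begin{equation}\label{calpha}
|c_\alpha|\le C\eps_{|\alpha|}.
\end{equation}

\medskip\noindent\textbf{Step 5. Spreading the turns over long blocks.}
Let $\alpha=e_{i_1}+\dots+e_{i_k}$ with $1\le k\le4$, and let $g\in L^{q_4^*}(\cF_{I_{n_0}})$. Write $\|g\|=\|g\|_{q_4^*}$, and fix $w$ with $p<w<q_4^*$. We estimate the finite sum
\[
\Sigma_\alpha(g)=\sum_{a\in\bZ}\bE[g^{(a)}\nabla_a^\alpha F].
\]
Introduce the blocks $\mathcal B_n=\{2^n,\dots,2^{n+1}-1\}$ and the variables
\[
J_{n,i}=2^{-n}\sum_{a\in\mathcal B_n}j_{a,i},\qquad H_n=J_{n,i_1}J_{n+1,i_2}\cdots J_{n+k-1,i_k}.
\]
By Burkholder's inequality, $J_{n,i}$ has norm $O(2^{-n/2})$ in every Lebesgue space. For $n\ge n_0$ put
\[
\Sigma^n=\sum_{a\in\bZ}\bE[(gH_n)^{(a)}F].
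\]
The factors of $gH_n$ depend on time intervals with disjoint interiors. By \eqref{id1}, this sum too has finitely many nonzero terms.

\emph{(a) The initial scale.} By \eqref{id1}, $\bE[gH_{n_0}F]$ is the average of $\bE[g\nabla_{a_1,i_1}\cdots\nabla_{a_k,i_k}F]$ over $a_l\in\mathcal B_{n_0+l-1}$. Move the $a_l$ to $0$ one at a time, using \eqref{m2} and \eqref{m1}. The total change is at most $C\|g\|\,\cD_q(F,[0,2^{n_0+k}])$. Summing over translates,
\begin{equation}\label{init}
|\Sigma_\alpha(g)-\Sigma^{n_0}|\le C2^{n_0}\|g\|\,\cD_q(F).
\end{equation}

\emph{(b) Doubling the scale.} Replace the factors of $H_n$ one at a time, starting with the last. This gives
\[
H_n-H_{n+1}=\sum_{l=1}^kG_{n,l}\,(J_{n+l-1,i_l}-J_{n+l,i_l}),\qquad
G_{n,l}=\prod_{l'<l}J_{n+l'-1,i_{l'}}\prod_{l'>l}J_{n+l',i_{l'}} .
\]
Summation by parts gives $J_{m,i}-J_{m+1,i}=\sum_au_m(a)(j_{a,i}-j_{a+1,i})$, with weights $0\le u_m\le1$ supported in $2^m\le a\le2^{m+2}-2$. For $m=n+l-1$, the variable $gG_{n,l}$ depends only on the path outside $(2^m,2^{m+2})$. So \eqref{id2} applies to every term. After summing over translates,
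\[
\Sigma^n-\Sigma^{n+1}=\sum_{l=1}^k\sum_{a\in\bZ}\bE\big[U_{n,l}^{(a)}\,\tau_{a,i_l}D_{\chi_{a,i_l}}F\big],\qquad
U_{n,l}=\sum_{a}u_{n+l-1}(a)\,(gG_{n,l})^{(-a)} .
\]
By H\"older's inequality, for every $m\ge n_0$,
\begin{equation}\label{double}
|\Sigma^{n_0}-\Sigma^m|\le C\,\cD_q(F)\sum_{l=1}^k\Big\|\sum_{n_0\le n<m}U_{n,l}\Big\|_w,\qquad
\|U_{n,l}\|_w\le C2^{n(3-k)/2}\|g\| .
\end{equation}

For $k=3$ and $g=1$ we need more than the triangle inequality. In this case
\[
U_{n,l}=\sum_{a_1<a_2}K_n(a_1,a_2)\,j_{a_1,i}\,j_{a_2,i'},
\]
where $i,i'$ do not depend on $n$. The deterministic kernel $K_n$ satisfies $0\le K_n\le C2^{-n}$ and vanishes unless $|a_1|,|a_2|\le C2^n$. Hence $\sum_{a_1,a_2}K_nK_{n'}\le C2^{-|n-n'|}$, and $K=\sum_{n<m}K_n$ has $\sum K^2\le Cm$. Burkholder's inequality, applied first in $a_2$ and then in $a_1$, gives
\begin{equation}\label{chaos}
\Big\|\sum_{n<m}U_{n,l}\Big\|_w^2\le C\sum_{a_2}\Big\|\sum_{a_1<a_2}K(a_1,a_2)j_{a_1,i}\Big\|_{2w}^2\le C\sum_{a_1,a_2}K(a_1,a_2)^2\le Cm .
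\end{equation}

\emph{(c) The final scale.} Apply \eqref{id1} to the first factor of $H_m$ only. This gives
\[
\Sigma^m=\sum_{a\in\bZ}\bE[V^{(a)}\nabla_{a,i_1}F],\qquad
V=2^{-m}\sum_{a\in\mathcal B_m}\big(gJ_{m+1,i_2}\cdots J_{m+k-1,i_k}\big)^{(-a)},
\]
with $\|V\|_w\le C2^{-m(k-1)/2}\|g\|$. Since $w^*<q$, we can use \eqref{m3} to replace $\nabla_{a,i_1}$ by $\nabla^\Delta_{a,i_1}$. Thus
\begin{equation}\label{final}
|\Sigma^m|\le C2^{-m(k-1)/2}\|g\|\,\big(e^{C/\Delta}\cD_q(F)+\cS_\Delta(F)\big).
\end{equation}

\medskip\noindent\textbf{Step 6. End of the proof.}
Sum the translates of \eqref{exp}. The error terms add up to at most $C|\dot\theta|\,\cD_q(F)$. By \eqref{score}, it remains to bound $c_\alpha\Sigma_\alpha(1)$ for $|\alpha|\le3$, and $\sum_n\Sigma_\alpha(g_\alpha^n)$ for $|\alpha|=4$, where $g_\alpha=\sum_ng_\alpha^n$ is the localized decomposition.

For $|\alpha|=4$, take $g=g_\alpha^n$ and $n_0=n$, and let $m\to\infty$. The series in \eqref{double} converges, and the bound \eqref{final} tends to zero. With \eqref{init} we get $|\Sigma_\alpha(g_\alpha^n)|\le C2^ne^{-c2^n}|\dot\theta|\,\cD_q(F)$, which is summable in $n$.

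For $|\alpha|\le3$, take $g=1$ and $n_0=0$. Choose $m=0$ if $|\alpha|=1$, and $L\le2^m<2L$ otherwise. Write $\mathcal R=e^{C/\Delta}\cD_q(F)+\cS_\Delta(F)$. Then \eqref{init}--\eqref{final} give
\[
|\Sigma_\alpha(1)|\le C
\begin{cases}
\cD_q(F)+\mathcal R&\text{if }|\alpha|=1,\\
\sqrt L\;\cD_q(F)+\mathcal R/\sqrt L&\text{if }|\alpha|=2,\\
\sqrt{\log2L}\;\cD_q(F)+\mathcal R/L&\text{if }|\alpha|=3 .
\end{cases}
\]
Multiplying by the bounds \eqref{calpha}, and noting that $\eps_1\le C|\dot\theta|$, we obtain \eqref{key}. \qed

\end{document}
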